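\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}{^{\downarrow}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Limiting Best Constants for Spherical Means of Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $p>1$, an inequality of Alam bounds the mean over $S^{n-1}(\sqrt n)$ of a function of $k$ coordinates by $1+o(1)$ times its Gaussian $L^p$ norm. We determine how far this extends to a product of $m$ such functions that together use all $n=km$ coordinates, with $k$ fixed. The best constant is infinite below a critical exponent, which is $(m+1)/(m-1)$ for $k=1$ and $m/(m-1)$ for $k\geq2$. If $p$ is at least critical and $m(p-1)\to b<\infty$, we show that the best constant converges to an explicit number $\Lambda(b)>1$, computed from densities with a quartic potential. The best constant tends to $1$ if and only if $m(p-1)\to\infty$. At the critical exponent for $k=1$, this gives the sharp asymptotic constant in an endpoint inequality of Oberlin and Bak--Shim. We deduce the asymptotically optimal error in the subadditivity of entropy on the sphere, when marginal entropies are taken relative to the Gaussian measure.
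\end{abstract}

\maketitle

\section{Introduction}
A classical principle, usually named after Poincar\'e, says that a few coordinates of a random point on $S^{n-1}(\sqrt n)$ behave like independent standard Gaussian variables when $n$ is large. In the kinetic theory of gases this sphere is a surface of constant energy, and the principle is a form of Maxwell's law for velocities.

Throughout, $k\in\N$ is fixed, $\mu$ is the standard Gaussian measure on $\R^k$, and $\bar\sigma_n$ is the uniform probability measure on $S^{n-1}(\sqrt n)$. Alam \cite{Alam} applied Poincar\'e's principle to unbounded functions by means of the following inequality, in which $f$ is evaluated at the first $k$ coordinates.

\begin{theorem}[Alam {\cite[Theorem 1.3]{Alam}}]\label{Alam theorem}
Let $p\in\R_{>1}$ and $\epsilon\in\R_{>0}$. For all large $n$,
\[
\int_{S^{n-1}(\sqrt n)}\abs f\,d\bar\sigma_n\leq(1+\epsilon)\norm f_{L^p(\mu)}\quad\text{for all }f\in L^p(\R^k,\mu).
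\]
\end{theorem}

For a single function one may even take $p=1$. Indeed, the density of the first $k$ coordinates relative to $\mu$ has supremum $1+o(1)$, as in Diaconis--Freedman \cite{DF}. A restriction on $p$ appears when every particle of the gas is observed. Let $m\in\N_{\geq3}$ and $n=km$, and write points of $\R^n$ as $(x_1,\ldots,x_m)$ with $x_j\in\R^k$. For $p\in\R_{\geq1}$, let $K_m(p)\in[1,\infty]$ be the least constant such that
\begin{equation}\label{main inequality}
\int_{S^{n-1}(\sqrt n)}\prod_{j=1}^m f_j(x_j)\,d\bar\sigma_n\leq K_m(p)\prod_{j=1}^m\norm{f_j}_{L^p(\mu)}
\end{equation}
for all nonnegative Borel functions $f_j\in L^p(\R^k,\mu)$. It is nonincreasing in $p$. Theorem \ref{Alam theorem} concerns the case $f_2=\cdots=f_m=1$. We ask how close $p$ can be to $1$ before the constant $1+o(1)$ is lost, and what replaces that constant.

The closest earlier results are for $k=1$. Since the Gaussian density on $\R^n$ is constant on the sphere, \eqref{main inequality} is equivalent to an inequality with Lebesgue norms. Oberlin \cite{Oberlin} showed that the latter holds for $p>(n+1)/(n-1)$ and fails below that exponent. Bak--Shim \cite{BS} proved it at the endpoint for $n\geq3$. These are results in a fixed dimension, with unspecified constants. Carlen--Lieb--Loss \cite[Theorem 1]{CLL} replaced $\mu$ in \eqref{main inequality} by the marginal of $\bar\sigma_n$. The best constant is then $1$ for $p\geq2$ and infinite for $p<2$, in every dimension. Carlen et al. \cite[Theorem 4]{CCLLV} found the asymptotics of the left side of \eqref{main inequality} when all the $f_j$ equal one fixed, sufficiently integrable function.

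\subsection{The main results and the ideas behind them}
Put
\[
b^*\defeq\begin{cases}2&\text{if }k=1,\\1&\text{if }k\geq2,\end{cases}
\qquad p_m^*\defeq1+\frac{b^*}{m-1}.
\]
We write $H(\cdot\,|\,\cdot)$ for relative entropy. Let $\mathcal P$ be the set of probability measures $\nu$ on $\R^k$ with finite fourth moment and $H(\nu|\mu)<\infty$. Let $V(\nu)$ be the variance of $\abs x^2$ under $\nu$, so that $V(\mu)=2k$. For $b\in[b^*,\infty)$, define
\begin{equation}\label{Lambda}
\Lambda(b)\defeq\sup\left\{\sqrt{\frac{2k}{V(\nu)}}\,e^{-bH(\nu|\mu)}:\ \nu\in\mathcal P,\ \int\abs x^2d\nu=k\right\},
\end{equation}
and set $\Lambda(\infty)\defeq1$.

\begin{theorem}\label{main}
Fix $k\in\N$.
\begin{enumerate}[(i)]
\item\label{main infinite} If $1\leq p<p_m^*$, then $K_m(p)=\infty$.
\item\label{main limit} If $p_m\geq p_m^*$ and $m(p_m-1)\to b\in[b^*,\infty]$, then
\[
\lim_{m\to\infty}K_m(p_m)=\Lambda(b).
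\]
\item\label{main one} We have $1<\Lambda(b)<\infty$ for all $b\in[b^*,\infty)$. Consequently, for any exponents $p_m\geq1$, we have $K_m(p_m)\to1$ if and only if $m(p_m-1)\to\infty$.
\end{enumerate}
\end{theorem}

Part \ref{main infinite} is elementary, and is due to Oberlin for $k=1$. The main assertion is \ref{main limit}. Proposition \ref{formula} reduces \eqref{Lambda} to a supremum over two real parameters, which gives the following values at the critical exponent. Here $\chi_d$ is the chi-squared density with $d$ degrees of freedom.

\begin{corollary}\label{endpoint}
For $k=1$,
\[
\lim_{m\to\infty}K_m\left(\frac{m+1}{m-1}\right)=\frac{\sqrt2}{\pi\sqrt e}\,\max_{a\in\R}\left(\int_\R e^{-(x^2-a)^2}dx\right)^2 .
\]
For fixed $k\geq2$,
\[
\lim_{m\to\infty}K_m\left(\frac m{m-1}\right)=\sqrt{4\pi ek}\,\chi_k(k).
\]
\end{corollary}

Numerically, the first limit is about $1.265$. Thus, in high dimensions, the best constant for $k=1$ passes directly from about $1.265$ to infinity as $p$ decreases through the critical exponent. For three-dimensional velocities the limit is $3\sqrt2/e$.

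Theorem \ref{main} has a dual form. For a probability measure $F$ on $S^{n-1}(\sqrt n)$ with $H(F|\bar\sigma_n)<\infty$, let $F_j$ denote the law of $x_j$ under $F$.

\begin{corollary}\label{entropy}
Fix $k\in\N$, and let $m\to\infty$ with $n=km$.
\begin{enumerate}[(i)]
\item\label{entropy limit} If $p_m\geq p_m^*$ and $m(p_m-1)\to b<\infty$, then
\[
\sup_F\Big[\sum_{j=1}^mH(F_j|\mu)-p_mH(F|\bar\sigma_n)\Big]\longrightarrow\log\Lambda(b).
\]
For a factor $p\in[1,p_m^*)$, the supremum is infinite.
\item\label{entropy small} Along any sequence of measures with $H(F|\bar\sigma_n)=o(m)$, we have
\[
\sum_{j=1}^mH(F_j|\mu)\leq H(F|\bar\sigma_n)+o(1).
\]
For each $\eta\in\R_{>0}$, this fails along some sequence with $H(F|\bar\sigma_n)\leq\eta m$.
\end{enumerate}
\end{corollary}

When marginal entropies are taken relative to the marginals of $\bar\sigma_n$ and $k=1$, the optimal factor is $2$ by Carlen--Lieb--Loss \cite[Theorem 2]{CLL}. Einav \cite{Einav} lowered that factor to $1+o(1)$ for measures whose entropy is at least of order $n$ and that satisfy moment and Fisher information bounds. Corollary \ref{entropy}\ref{entropy limit} uses the Gaussian reference measure instead, and needs no such conditions. For this reference measure, a comparison of entropies per particle along chaotic sequences appears in Carlen et al. \cite[Theorem 12]{CCLLV}.

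The lower bound in Theorem \ref{main}\ref{main limit} comes from taking all the $f_j$ equal to one fixed function. The difficulty is to show that rough functions depending on $m$ do no better. An estimate for one factor is used about $m$ times, so it has to be accurate to within $1+o(1/m)$. We first confine a high power of a Fourier transform to a bounded range of heights. Duality then replaces the given function by a bounded density with a controlled first moment, and a local limit argument applies to that density. The hardest case is $k=1$, $p=p_m^*$, where the estimate that we need is invariant under dilations. By contrast, the critical case for $k\geq2$ follows quickly from the sharp Hausdorff--Young inequality.

\subsection{Outline of the paper}
Section \ref{tools} rewrites spherical means as convolutions. Section \ref{lower} proves the lower bounds and computes $\Lambda$. Section \ref{Fourier} contains the Fourier estimates, and Section \ref{upper} uses them to finish the proof of Theorem \ref{main}. Appendix \ref{appendix} treats entropy.

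\section{A short review of spherical means and Fourier transforms}\label{tools}
We write $\norm\cdot_p$ for Lebesgue norms and $s'$ for the exponent conjugate to $s$. The letter $q$ always denotes $p'$, and $\varphi$ is the density of $\mu$. On $\R$ we use the Fourier transform $\hat\psi(y)=\int\psi(\tau)e^{i\tau y}d\tau$. Beckner's sharp Hausdorff--Young inequality \cite{Beckner} says that, for $s\in\R_{\geq2}$,
\begin{equation}\label{HY}
\int_\R\abs{\hat\psi}^s\leq\frac{2\pi}{\sqrt s}\left(\frac s{s-1}\right)^{\frac{s-1}2}\norm\psi_{s'}^s\leq2\pi\sqrt{\frac es}\,\norm\psi_{s'}^s .
\end{equation}

For a nonnegative Borel function $g$ on $\R^k$, the image of $g\,dx$ under $x\mapsto\abs x^2$ has density
\[
\tilde g(t)\defeq\tfrac12t^{\frac k2-1}\int_{S^{k-1}}g(\sqrt t\,\theta)\,d\theta\quad\text{for }t>0,
\]
with $\tilde g(t)\defeq0$ otherwise. Here $d\theta$ is surface measure, or counting measure if $k=1$. For integrable $g$, we put
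\[
Tg(\tau)\defeq\int_{\R^k}g(x)e^{i\tau\abs x^2}dx,
\]
which is the Fourier transform of $\tilde g$.

Define $I(g_1,\ldots,g_m)\defeq(\tilde g_1*\cdots*\tilde g_m)(n)$. Under $\bar\sigma_n$, the vector $(\abs{x_j}^2)_{j\leq m}$ has density proportional to $\prod t_j^{k/2-1}$ on the simplex $\sum t_j=n$. Given this vector, the directions of the $x_j$ are independent and uniform. Hence $I$ is a constant multiple of the spherical mean of $\prod g_j(x_j)$. Taking $g_j=\varphi$ identifies the constant:
\begin{equation}\label{I}
I(g_1,\ldots,g_m)=\chi_n(n)(2\pi e)^{\frac n2}\int\prod_{j=1}^m g_j(x_j)\,d\bar\sigma_n .
\end{equation}
By Stirling's formula, $\chi_n(n)\sim(4\pi km)^{-1/2}$.

For $b\in[b^*,\infty)$, we introduce the weight
\[
W_b(x)\defeq(2\pi e)^{-\frac k2}e^{-\lambda(\abs x^2-k)},\quad\text{where }\lambda\defeq\frac12-\frac1{kb}\geq0 .
\]
Note that $\lambda>0$ if $b>b^*$, and that $W_b$ is constant if $(k,b)=(1,2)$. On the sphere, both $\prod W_b(x_j)$ and $\prod\varphi(x_j)$ equal $(2\pi e)^{-n/2}$.

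Let $\mathcal U_p$ be the set of bounded nonnegative Borel functions $h$ that have compact support in $\R^k\setminus\{0\}$ and satisfy $\norm h_p=1$. Substituting $h_j=f_j\varphi^{1/p}$ in \eqref{main inequality}, and using \eqref{I} and monotone convergence, we obtain for $p>1$:
\begin{equation}\label{K as I}
K_m(p)=\frac1{\chi_n(n)}\sup_{h_1,\ldots,h_m\in\mathcal U_p}I\big(h_1W_b^{1/q},\ldots,h_mW_b^{1/q}\big).
\end{equation}
If the $g_j$ are bounded with compact support in $\R^k\setminus\{0\}$, then the $\tilde g_j$ lie in $L^1\cap L^2$. Their convolution is continuous, and Fourier inversion gives
\begin{equation}\label{inversion}
I(g_1,\ldots,g_m)\leq\frac1{2\pi}\int_\R\prod_{j=1}^m\abs{Tg_j}.
\end{equation}
We will separate the factors in \eqref{inversion} by H\"older's inequality, a device used by Ball \cite{Ball} and Bobkov--Chistyakov \cite{BC} to bound densities of sums.

\section{Lower bounds for the best constant}\label{lower}
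\subsection{What happens below the critical exponent?}
\begin{proof}[Proof of Theorem \ref{main}\ref{main infinite}]
By the substitution $h_j=f_j\varphi^{1/p}$, we may work with Lebesgue norms. Fix $m$ and let $\epsilon\to0$.

For $k=1$ we use Oberlin's example. Let $h_1,\ldots,h_{m-1}$ be the indicator of $[-\epsilon,\epsilon]$, and let $h_m$ be the indicator of $\{x:\abs{x^2-m}\leq m\epsilon^2\}$. On the sphere, the last factor equals $1$ whenever the others do. Thus the spherical mean has order $\epsilon^{m-1}$, while $\prod\norm{h_j}_p$ has order $\epsilon^{(m+1)/p}$.

For $k\geq2$, let each $h_j$ be the indicator of $\{x:k-\epsilon\leq\abs x^2\leq k+\epsilon\}$. The two orders are then $\epsilon^{m-1}$ and $\epsilon^{m/p}$. In both cases the ratio is unbounded if $p<p_m^*$.
\end{proof}

\subsection{Testing the inequality on tensor powers}
The following argument uses the same local limit computation as Carlen et al. \cite[Theorem 4]{CCLLV}.

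\begin{proposition}\label{lower bound}
If $m(p_m-1)\to b\in[b^*,\infty)$, then $\liminf K_m(p_m)\geq\Lambda(b)$.
\end{proposition}
\begin{proof}
Let $\nu$ be admissible in \eqref{Lambda}, with density $u$. Condition $\nu$ on the set $\{u\leq l,\ 1/l\leq\abs x\leq l\}$, and dilate the result to have second moment $k$. By dominated convergence, the variance $V$ and the relative entropy of these measures tend to those of $\nu$ as $l\to\infty$. We may therefore assume that $u$ is bounded, with compact support in $\R^k\setminus\{0\}$.

Now $\tilde u$ is a bounded probability density with mean $k$ and finite variance $V(\nu)$. The local limit theorem for such densities (see Petrov \cite[Chapter VII]{Petrov}) gives $\tilde u^{*m}(km)\sim(2\pi mV(\nu))^{-1/2}$. With $f=u/\varphi$, formula \eqref{I} yields
\[
\int\prod_{j=1}^m f(x_j)\,d\bar\sigma_n=\frac{\tilde u^{*m}(km)}{\chi_n(n)}\longrightarrow\sqrt{\frac{2k}{V(\nu)}} .
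\]
Since $f$ is bounded, $\log\norm f_{L^p(\mu)}=(p-1)(H(\nu|\mu)+o(1))$ as $p\downarrow1$. Hence $\norm f_{L^{p_m}(\mu)}^m\to e^{bH(\nu|\mu)}$, and the result follows.
\end{proof}

\subsection{Basic facts about the limiting constant}
For a probability measure $\nu$ with density $u$, write $H_b(\nu)=H_b(u)\defeq\int u\log(u/W_b)$ whenever this integral converges absolutely. It does so for all $\nu\in\mathcal P$. Our choice of $\lambda$ allows us to drop the constraint in \eqref{Lambda}.

\begin{proposition}\label{formula}
For $b\in[b^*,\infty)$, we have
\begin{align}
\Lambda(b)&=\sup_{\nu\in\mathcal P}\sqrt{\frac{2k}{V(\nu)}}\,e^{-bH_b(\nu)}\label{unconstrained}\\
&=\sup_{a\in\R,\ \beta>0}\sqrt{4ekb\beta}\left(\int_{\R^k}e^{-\beta(\abs x^2-a)^2}W_b(x)\,dx\right)^b.\label{quartic}
\end{align}
The value $\Lambda(b^*)$ is the corresponding right side in Corollary \ref{endpoint}. Furthermore, $1<\Lambda(b)<\infty$, and $\Lambda(b)\to1$ as $b\to\infty$.
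\end{proposition}
\begin{proof}
If $\int\abs x^2d\nu=k$, then $H_b(\nu)=H(\nu|\mu)$. Passing from such a $\nu$ to its image under $x\mapsto sx$, with $s>0$, multiplies $V$ by $s^4$ and adds $\lambda k(s^2-1)-k\log s$ to $H_b$. The expression in \eqref{unconstrained} is therefore multiplied by
\[
\big(s^2e^{1-s^2}\big)^{(kb-2)/2}\leq1 .
\]
Every element of $\mathcal P$ arises in this way, which proves \eqref{unconstrained}. Next,
\[
V(\nu)^{-\frac12}=\sup_{a\in\R,\ \beta>0}\sqrt{2eb\beta}\,\exp\left(-b\beta\int(\abs x^2-a)^2d\nu\right).
\]
Insert this in \eqref{unconstrained} and interchange the suprema. By the Gibbs variational principle, the supremum over $\nu$ is attained at the density proportional to $e^{-\beta(\abs x^2-a)^2}W_b(x)$. This gives \eqref{quartic}.

For $(k,b)=(1,2)$, put
\[
Z(a)\defeq\int_\R e^{-(x^2-a)^2}dx=\int_0^\infty e^{-(t-a)^2}t^{-\frac12}dt.
\]
This function is continuous and vanishes at $\pm\infty$. The expression in \eqref{quartic} equals $\sqrt{8e}\,Z(a\sqrt\beta)^2/(2\pi e)$, which gives the stated value.

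For $k\geq2$ and $b=1$, the function $\tilde W_1(t)$ is proportional to $(te^{-t/k})^{k/2-1}$ on $\R_{>0}$. Since $W_1=\varphi$ where $\abs x^2=k$, we have
\begin{equation}\label{W max}
\norm{\tilde W_1}_\infty=\tilde W_1(k)=\chi_k(k).
\end{equation}
The expression in \eqref{quartic} is thus at most $\sqrt{4\pi ek}\,\chi_k(k)$. It approaches this value when $a=k$ and $\beta\to\infty$. In both cases $\Lambda(b^*)$ is finite, and $\Lambda(b)\leq\Lambda(b^*)$ by \eqref{Lambda}.

As $1,\abs x^2,\abs x^4$ are linearly independent, there is a bounded function $\zeta$ with $\int\zeta\,d\mu=\int\zeta\abs x^2d\mu=0$ and $\int\zeta\abs x^4d\mu=-1$. For small $s>0$, the measure $(1+s\zeta)\mu$ is admissible in \eqref{Lambda}. It has $V=2k-s$ and relative entropy $O(s^2)$, so $\Lambda(b)>1$.

Finally, choose an admissible $\nu_b$ whose value in \eqref{Lambda} is at least $\max\{1,\Lambda(b)-1/b\}$. Then
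\[
1\leq\Lambda(b^*)e^{-(b-b^*)H(\nu_b|\mu)},
\]
so $H(\nu_b|\mu)\to0$ as $b\to\infty$. By Pinsker's inequality, $\nu_b\to\mu$ in total variation. Since $V(\nu_b)=\int(\abs x^2-k)^2d\nu_b$, it follows that $\liminf V(\nu_b)\geq2k$. Hence $\Lambda(b)\to1$.
\end{proof}

\begin{remark}
The function $Z$ has positive derivative on $(-\infty,0]$, so any maximizer $a_0$ is positive. For $(k,b)=(1,2)$, the supremum in \eqref{Lambda} is therefore attained at a dilate of a density with two peaks, namely $e^{-(x^2-a_0)^2}/Z(a_0)$.
\end{remark}

\section{On the limiting behavior of high powers of Fourier transforms}\label{Fourier}
The goal of this section is Theorem \ref{sharp Fourier}. We begin with bounds that have the correct order in $q$.

\subsection{Two inequalities that are uniform in the exponent}
\begin{lemma}\label{bounded weight}
Let $w$ be a bounded nonnegative Borel function on $\R^k$ such that $\tilde w$ is bounded. For $q\in\R_{\geq2}$ and $h\in\mathcal U_p$,
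\[
\int_\R\abs{T(hw^{1/q})}^q\leq2\pi\sqrt{\frac eq}\,\norm{\tilde w}_\infty .
\]
\end{lemma}
\begin{proof}
Let $g=hw^{1/q}$. H\"older's inequality on $S^{k-1}$ gives $\tilde g\leq(\widetilde{h^p})^{1/p}\tilde w^{1/q}$. Thus $\norm{\tilde g}_p^q\leq\norm{\tilde w}_\infty$, and \eqref{HY} applies.
\end{proof}

For $k=1$, the function $\tilde W_b$ is unbounded at the origin, and we need a substitute. The dilates $h_\theta(x)\defeq\theta^{1/p}h(\theta x)$, where $\theta>0$, satisfy
\begin{equation}\label{dilation}
Th_\theta(\tau)=\theta^{-1/q}\,Th(\tau/\theta^2).
\end{equation}
So dilation preserves both $\mathcal U_p$ and $\int\abs{Th}^{2q}$.

\begin{lemma}\label{one scale}
Let $k=1$.
\begin{enumerate}[(i)]
\item\label{Pitt bound} There is an absolute constant $C$ such that $\sqrt q\int_\R\abs{Th}^{2q}\leq C$ for all $q\in\R_{\geq4}$ and $h\in\mathcal U_p$.
\item\label{heights} For each $\epsilon\in\R_{>0}$ there are $M,q_0\in\R_{\geq4}$ with the following property. If $q\geq q_0$, then every $h\in\mathcal U_p$ has a dilate $h_\theta$ such that
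\[
\sqrt q\int_{\{\abs{Th_\theta}^{2q}\notin[1/M,M]\}}\abs{Th_\theta}^{2q}\leq\epsilon .
\]
\end{enumerate}
\end{lemma}

For fixed $q$, part \ref{Pitt bound} is a case of Pitt's inequality \cite{Pitt}. To obtain its dependence on $q$, we prove a rearrangement estimate in the spirit of Jodeit--Torchinsky \cite{JT}, with a kernel that equals exactly $1$ at the origin. We then use Young's inequality on the multiplicative group, as Beckner \cite{BecknerPitt} does in his work on Pitt's inequality.

\begin{proof}
Write $g\dn$ for the nonincreasing rearrangement of $\abs g$ on $\R_{>0}$, and let $\Phi=Th$. In this proof, $C$ denotes absolute constants.

\emph{Step 1: a rearrangement estimate.} With $c\defeq1/57600$, we claim that
\begin{equation}\label{rearrangement}
\Phi\dn(t)\leq\int_0^\infty h\dn(\xi)\,(1+4ct^2\xi^4)^{-\frac14}\,d\xi\quad\text{for all }t>0 .
\end{equation}
Let $E\subseteq\R$ have measure $t$. Choose $\psi$ with $\abs\psi=t^{-1}\one_E$ and $\psi\Phi\geq0$, and put $\Psi=\hat\psi$. For $y>0$ and $z=ty$, Chebyshev's inequality and \eqref{HY} give
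\[
\Psi\dn(y)^s\leq\frac{11}{z\sqrt s}\quad\text{for all }s\geq2 .
\]
If $z\leq20$, take $s=(30/z)^2$. Since $11/30<1/e$, we get $\Psi\dn(y)\leq e^{-z^2/900}$. If $z>20$, take $s=2$ to get $\Psi\dn(y)^4\leq121/(2z^2)$. In both cases,
\[
\Psi\dn(y)\leq(1+t^2y^2/900)^{-\frac14}.
\]
If $A\subseteq\R$ has measure $\abs A$, then $\{x:x^2\in A\}$ has measure at most $2\sqrt{\abs A}$. So the rearrangement of $x\mapsto\Psi(x^2)$, evaluated at $\xi$, is at most $\Psi\dn(\xi^2/4)$. By Fubini's theorem,
\[
\frac1t\int_E\abs\Phi=\int_\R h(x)\Psi(x^2)\,dx.
\]
The Hardy--Littlewood inequality bounds this by the right side of \eqref{rearrangement}. The supremum of the left side over $E$ is at least $\Phi\dn(t)$, which proves the claim.

\emph{Step 2: proof of \ref{Pitt bound}.} For $\xi,\rho>0$, define
\[
\kappa(\xi)\defeq\frac1{1+c\xi^4},\qquad\kappa_\rho(\xi)\defeq\rho\,\kappa(\rho\xi),\qquad v(\rho)\defeq\rho\,\Phi\dn(\rho^2/\sqrt q)^q .
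\]
A change of variables gives
\begin{equation}\label{v square}
\sqrt q\int_\R\abs\Phi^{2q}=2\int_0^\infty v(\rho)^2\,\frac{d\rho}\rho .
\end{equation}
For $q\geq4$, Bernoulli's inequality gives $(1+4c\xi^4/q)^{-q/4}\leq\kappa(\xi)$. Thus \eqref{rearrangement} implies
\begin{equation}\label{v bound}
v(\rho)^{\frac1q}\leq\int_0^\infty h\dn\kappa_\rho^{1/q}\,d\xi=\int_0^\infty\xi^{\frac1p}h\dn(\xi)\,\big(\rho\xi\,\kappa(\rho\xi)\big)^{\frac1q}\,\frac{d\xi}\xi .
\end{equation}
Apply H\"older's inequality to the first integral. To the second, apply Young's inequality $L^p*L^{q/2}\subseteq L^q$ on the group $(\R_{>0},d\xi/\xi)$, where $\xi^{1/p}h\dn(\xi)$ has $L^p$ norm $1$. We obtain
\begin{equation}\label{v norms}
\sup v\leq\int_0^\infty\kappa\leq C,\qquad\int_0^\infty v(\rho)\,\frac{d\rho}\rho\leq\left(\int_0^\infty\sqrt{\xi\kappa(\xi)}\,\frac{d\xi}\xi\right)^2\leq C .
\end{equation}
Together with \eqref{v square}, this proves \ref{Pitt bound}.

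\emph{Step 3: $v$ cannot be large at two distant scales.} For $\alpha\geq\alpha'\geq0$ and $q\geq q_0$,
\[
\left(\frac{\alpha^{1/q}+\alpha'^{\,1/q}}2\right)^q\leq\left(\frac{\alpha^{1/q_0}+\alpha'^{\,1/q_0}}2\right)^{q_0}\leq\left(\frac34\right)^{q_0}(\alpha+\alpha')+2^{q_0/2}\sqrt{\alpha\alpha'} .
\]
The first inequality is the monotonicity of power means. The second follows by considering separately the cases $\alpha'\leq2^{-q_0}\alpha$ and $\alpha'>2^{-q_0}\alpha$.

Let $\rho_1<\rho_2$. Average \eqref{v bound} over these two values, apply H\"older's inequality, and use $\kappa_{\rho_1}\leq\rho_1$. This yields
\begin{align*}
\min\{v(\rho_1),v(\rho_2)\}&\leq\int_0^\infty\left(\frac{\kappa_{\rho_1}^{1/q}+\kappa_{\rho_2}^{1/q}}2\right)^qd\xi\\
&\leq2\left(\frac34\right)^{q_0}\int_0^\infty\kappa+2^{q_0/2}\sqrt{\frac{\rho_1}{\rho_2}}\int_0^\infty\sqrt\kappa .
\end{align*}
Given $\eta>0$, choose $q_0\geq4$, and then $L>1$, so that the last expression is less than $\eta$ whenever $\rho_2/\rho_1>L$. These choices do not depend on $h$ or on $q\geq q_0$.

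By \eqref{dilation}, replacing $h$ by $h_\theta$ replaces $v(\rho)$ by $v(\rho/\theta)$. We can therefore arrange that $\{v\geq\eta\}\subseteq[1/L,L]$. On this set,
\[
\Phi\dn(\rho^2/\sqrt q)^q=v(\rho)/\rho\in[\eta/L,CL].
\]
Take $M=\max\{2,L/\eta,CL\}^2$. The change of variables in \eqref{v square}, followed by \eqref{v norms}, gives
\[
\sqrt q\int_{\{\abs\Phi^{2q}\notin[1/M,M]\}}\abs\Phi^{2q}\leq2\int_{\{v<\eta\}}v(\rho)^2\,\frac{d\rho}\rho\leq2C\eta .
\]
Taking $\eta$ small proves \ref{heights}.
\end{proof}

\subsection{A one-sided local limit theorem}
The usual Fourier proof of the local limit theorem gives an upper bound even when the variances do not converge.

\begin{lemma}\label{local limit}
Let $(g_l)_{l\in\N}$ be probability densities on $\R$ that are bounded in $L^{3/2}$ and converge weakly to a probability measure with variance $V\in(0,\infty]$. If $r_l\to\infty$, then
\[
\limsup_{l\to\infty}\sqrt{r_l}\int_\R\abs{\hat g_l}^{r_l}\leq\sqrt{2\pi/V}.
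\]
Here $V=\infty$ means that the second moment is infinite.
\end{lemma}
\begin{proof}
Fix $V'\in(0,V)$. Let $Y_l$ be the difference of two independent variables with density $g_l$. Then $Y_l$ converges in law to a variable $Y$ with $\mathbb EY^2=2V$. For a sufficiently large $R$, we therefore have $\liminf\mathbb E[Y_l^2\one_{\{\abs{Y_l}<R\}}]>2V'$. Hence there is a $\delta>0$ such that, for large $l$,
\[
1-\abs{\hat g_l(\tau)}^2=\mathbb E[1-\cos(\tau Y_l)]\geq V'\tau^2\quad\text{whenever }\abs\tau\leq\delta .
\]
It follows that $\int_{-\delta}^\delta\abs{\hat g_l}^{r_l}\leq\sqrt{2\pi/(r_lV')}$.

By tightness, choose $L$ with $\int_{-L}^Lg_l\geq3/4$ for all $l$. As $\eta\downarrow0$, the measure of
\[
\{t\in[-L,L]:\cos(\tau t-\theta)>1-\eta\}
\]
tends to zero, uniformly in $\abs\tau\geq\delta$ and $\theta\in\R$. By the $L^{3/2}$ bound, we can fix $\eta\in(0,1)$ so that every $g_l$ gives all these sets mass at most $1/4$. Therefore
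\[
\abs{\hat g_l(\tau)}=\max_\theta\int\cos(\tau t-\theta)g_l(t)\,dt\leq1-\frac\eta2\quad\text{for }\abs\tau\geq\delta.
\]
The integrals $\int\abs{\hat g_l}^3$ are bounded by \eqref{HY}. So the range $\abs\tau\geq\delta$ contributes $O((1-\eta/2)^{r_l})$. Letting $V'\uparrow V$ completes the proof.
\end{proof}

\subsection{Identifying the constant}
\begin{theorem}\label{sharp Fourier}
Let $(q,r)$ run through a sequence with $q\to\infty$ and $r/q\to b$. Suppose either that $b\in(b^*,\infty)$, or that $k=1$ and $r=2q$ throughout. Then
\[
\limsup\ \sqrt{\frac{kr}\pi}\ \sup_{h\in\mathcal U_p}\int_\R\big\lvert T(hW_b^{1/q})\big\rvert^r\leq\Lambda(b).
\]
\end{theorem}
\begin{proof}
Choose any $h\in\mathcal U_p$ for each term of the sequence. Write $W=W_b$ and $\Phi=T(hW^{1/q})$. We suppress the index of the sequence and discard finitely many terms when needed. Constants $C$ do not depend on the index.

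\emph{Step 1: restricting the heights.} Fix $\epsilon>0$. We claim that there is an $M>1$ such that, after dilating $h$ in the second case,
\begin{equation}\label{outside E}
\sqrt r\int_{\R\setminus E}\abs\Phi^r\leq\epsilon,\quad\text{where }E\defeq\{1/M\leq\abs\Phi^r\leq M\}.
\end{equation}
In the second case $W$ is constant, so this is Lemma \ref{one scale}\ref{heights}. The dilation does not change $\int\abs\Phi^r$.

In the first case $W$ is integrable. H\"older's inequality gives $\abs\Phi^q\leq\int W$, so $\abs\Phi^r\leq C$. We also have $\sqrt q\int\abs\Phi^{b^*q}\leq C$. For $k\geq2$ this follows from Lemma \ref{bounded weight}. For $k=1$ it follows from Lemma \ref{one scale}\ref{Pitt bound}, because $\norm{hW^{1/q}}_p^{2q}\leq\norm W_\infty^2$. For large $M$, the left side of \eqref{outside E} is therefore at most $CM^{-(1-b^*q/r)}$. Since $b^*q/r\to b^*/b<1$, the claim follows.

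Fix this $M$, and put $J\defeq\int_E\abs\Phi^r$. The set $E$ is bounded by the Riemann--Lebesgue lemma, so $J$ is finite. As $\epsilon$ is arbitrary, it suffices to show that
\begin{equation}\label{goal}
\ell\defeq\limsup\sqrt{kr/\pi}\,J\leq\Lambda(b).
\end{equation}
We may assume that $\ell>0$, and pass to a subsequence along which the upper limit is a limit. In particular, $1/J\leq C\sqrt r$.

\emph{Step 2: replacing $h$ by a better function.} The probability density $\omega\defeq J^{-1}\abs\Phi^r\one_E$ is bounded by $C\sqrt r$. Define $\psi\defeq\omega/\Phi$ on $E$ and $\psi\defeq0$ elsewhere. Then
\[
\int\Phi\psi=1,\qquad\norm\psi_{r'}=J^{-1/r},\qquad\abs\psi\leq M^{1/r}\omega .
\]
Let $\Psi=\hat\psi$. Every probability density satisfies $\norm\omega_{s'}^s\leq\norm\omega_\infty$. Using this in \eqref{HY} with $s=q-1$, we find that
\begin{equation}\label{Psi bounds}
\abs\Psi\leq M^{1/r}\quad\text{and}\quad\int_\R\abs\Psi^{q-1}\leq C .
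\end{equation}
Define
\[
G(x)\defeq\max\{\re\Psi(\abs x^2),0\},\qquad B\defeq\int G^qW,\qquad D\defeq\int G^{q-1}W .
\]
By \eqref{Psi bounds}, $G^{q-1}\leq C$. Moreover, $\int\abs xG^{q-1}W\,dx\leq C$. In the first case this holds because $W$ has Gaussian decay. In the second case it follows from \eqref{Psi bounds} by the substitution $y=x^2$. In particular, $B$ and $D$ are finite.

By Fubini's theorem and H\"older's inequality,
\[
1=\re\int\Phi\psi\leq\int hW^{1/q}G\leq B^{1/q}.
\]
Hence $B\geq1$ and $D\geq M^{-1/r}B\geq M^{-1/r}$. The probability density $u\defeq G^{q-1}W/D$ thus satisfies
\begin{equation}\label{u bounds}
u\leq CW\quad\text{and}\quad\int\abs x\,u(x)\,dx\leq C .
\end{equation}
Since $u$ vanishes wherever $\re\Psi(\abs x^2)\leq0$, we have
\[
\frac BD=\int uG=\re\int(Tu)\psi\leq\norm{Tu}_r\,J^{-1/r}.
\]
On the other hand, Jensen's inequality gives
\[
H_b(u)=(q-1)\int u\log G-\log D\leq q\log\frac BD-\log B\leq q\log\frac BD .
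\]
Combining the last two displays, we obtain
\begin{equation}\label{key}
J\leq e^{-\frac rqH_b(u)}\int_\R\abs{Tu}^r .
\end{equation}

\emph{Step 3: passing to the limit.} By \eqref{u bounds}, the measures $u\,dx$ converge weakly along a further subsequence to a probability measure $\nu$. This measure has a finite first moment and a density bounded by $CW$. In particular, $V(\nu)\in(0,\infty]$.

We have $\tilde u(t)\leq C\tilde W(t)\leq C(1+t^{-1/2})$ for $t>0$. As $\int\tilde u=1$, the densities $\tilde u$ are bounded in $L^{3/2}$. Lemma \ref{local limit} gives
\begin{equation}\label{Tu limit}
\limsup\sqrt r\int_\R\abs{Tu}^r\leq\sqrt{2\pi/V(\nu)} .
\end{equation}

Let $\gamma$ be the probability density on $\R^k$ proportional to $e^{-\sqrt{\abs x}}$, and write
\[
H_b(u)=\int u\log\frac u\gamma+\int u\log\gamma+\int u\log\frac1W .
\]
All three integrals are finite by \eqref{u bounds}, and the same is true for $\nu$. The first is a relative entropy, so it is lower semicontinuous under weak convergence. The second converges, because the bound on first moments makes $\sqrt{\abs x}$ uniformly integrable. The third is lower semicontinuous, because $\log(1/W)$ is continuous and bounded below. Thus $\liminf H_b(u)\geq H_b(\nu)>-\infty$.

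It now follows from \eqref{key} and \eqref{Tu limit} that
\[
\ell\leq\sqrt{\frac{2k}{V(\nu)}}\,e^{-bH_b(\nu)} .
\]
Since $\ell>0$, the variance $V(\nu)$ is finite. Having a bounded density and a finite fourth moment, $\nu$ belongs to $\mathcal P$. So \eqref{goal} follows from \eqref{unconstrained}.
\end{proof}

\section{Matching the lower bound}\label{upper}
\subsection{The critical exponent}
\begin{proposition}\label{critical}
For each $k\in\N$, we have $\limsup_{m\to\infty}K_m(p_m^*)\leq\Lambda(b^*)$.
\end{proposition}
\begin{proof}
Let $p=p_m^*$. If $k\geq2$, then $q=m$. Apply H\"older's inequality with equal exponents in \eqref{inversion}. By \eqref{K as I}, Lemma \ref{bounded weight} and \eqref{W max},
\[
K_m(p)\leq\sqrt{\frac em}\,\frac{\chi_k(k)}{\chi_n(n)}\longrightarrow\sqrt{4\pi ek}\,\chi_k(k)=\Lambda(1).
\]

Now let $k=1$, so that $n=m$ and $2q=m+1$. Write $W=W_2$, and put
\[
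N_m\defeq\sqrt{\frac{m+1}\pi}\ \sup_{h\in\mathcal U_p}\int_\R\abs{T(hW^{1/q})}^{2q}.
\]
By Theorem \ref{sharp Fourier}, $\limsup N_m\leq\Lambda(2)$. We have only $m$ factors, so H\"older's inequality cannot be used with all exponents equal to $m+1$. We will give the exponent $q$ to one factor that is supported away from the origin.

Let $h_1,\ldots,h_m\in\mathcal U_p$, and set $h_j'=h_j\one_{\{\abs x<1\}}$ and $h_j''=h_j\one_{\{\abs x\geq1\}}$. Every point of $S^{m-1}(\sqrt m)$ has a coordinate of absolute value at least $1$. Sorting the points by the first such coordinate, we have on the sphere
\begin{equation}\label{first large}
\prod_{j=1}^mh_j(x_j)=\sum_{l=1}^m\Big(\prod_{j<l}h_j'(x_j)\Big)\,h_l''(x_l)\,\Big(\prod_{j>l}h_j(x_j)\Big).
\end{equation}
Put $P_l\defeq\norm{h_l''}_p^p\prod_{j<l}\norm{h_j'}_p^p$. Since $\norm{h_j'}_p^p+\norm{h_j''}_p^p=1$, the sum of the $P_l$ telescopes and is at most $1$. Hence $\sum_lP_l^{1/p}\leq m^{1/q}$.

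Lemma \ref{bounded weight}, with $w=W\one_{\{\abs x\geq1\}}$, gives
\[
\norm{T(h_l''W^{1/q})}_q\leq C^{1/q}\norm{h_l''}_p
\]
for an absolute constant $C$. By \eqref{I}, the identity \eqref{first large} splits the quantity $I$ in \eqref{K as I} into $m$ terms. Estimate the $l$th term by \eqref{inversion} and H\"older's inequality, with exponent $q$ for the $l$th factor and $2q$ for the others. This is allowed because $\frac1q+\frac{m-1}{2q}=1$. Summing over $l$ and noting that $\frac{m-1}{2q}=\frac1p$, we obtain
\[
K_m(p)\leq\frac{(Cm)^{1/q}}{2\pi\chi_m(m)}\left(N_m\sqrt{\frac\pi{m+1}}\right)^{1/p}.
\]
Here $m^{1/q}\to1$ and $2\pi\chi_m(m)\sim\sqrt{\pi/m}$. The upper limit of the right side is therefore at most $\Lambda(2)$.
\end{proof}

\subsection{Completing the proof of the main theorem}
\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{endpoint}]
Part \ref{main infinite} was proved in Section \ref{lower}. The lower bound in \ref{main limit} is Proposition \ref{lower bound} when $b$ is finite, and follows from $K_m\geq1$ when $b=\infty$. It remains to prove the upper bound.

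If $b=b^*$, we use $K_m(p_m)\leq K_m(p_m^*)$ and Proposition \ref{critical}.

If $b^*<b<\infty$, let $p=p_m$, so that $m/q\to b$. By \eqref{K as I}, \eqref{inversion} and H\"older's inequality,
\[
K_m(p)\leq\frac1{2\pi\chi_n(n)}\ \sup_{h\in\mathcal U_p}\int_\R\big\lvert T(hW_b^{1/q})\big\rvert^m .
\]
The factor in front is asymptotic to $\sqrt{km/\pi}$. Theorem \ref{sharp Fourier} with $r=m$ gives the required bound.

If $b=\infty$, then monotonicity and the previous case give $\limsup K_m(p_m)\leq\Lambda(b_1)$ for every finite $b_1>b^*$. By Proposition \ref{formula}, $\Lambda(b_1)\to1$ as $b_1\to\infty$. This proves \ref{main limit}.

The inequalities in \ref{main one} and the values in Corollary \ref{endpoint} are in Proposition \ref{formula}. If $m(p_m-1)\to\infty$, then $K_m(p_m)\to1$ by \ref{main limit}. Otherwise there is a subsequence along which either $p_m<p_m^*$, or $m(p_m-1)$ converges to some $b\in[b^*,\infty)$. Along it, either $K_m(p_m)=\infty$ or $\liminf K_m(p_m)\geq\Lambda(b)>1$.
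\end{proof}

\appendix
\section{The entropy of a gas on its energy sphere}\label{appendix}
A probability measure $F$ on $S^{n-1}(\sqrt n)$ describes $m$ particles with velocities in $\R^k$ and fixed total energy. Relative to a product of Gaussian measures, the one-particle entropies always sum to at most the total entropy. The failure of this property for $\bar\sigma_n$ is measured by
\[
\Delta_m(p)\defeq\sup_F\Big[\sum_{j=1}^mH(F_j|\mu)-pH(F|\bar\sigma_n)\Big],
\]
where $F$ ranges over the measures with $H(F|\bar\sigma_n)<\infty$. We compute it by the duality of Carlen--Cordero-Erausquin \cite{CC}, whose short proof we include.

\begin{proof}[Proof of Corollary \ref{entropy}]
The variational formula for entropy says that
\[
H(F_j|\mu)=\sup_{\phi}\Big[\int\phi\,dF_j-\log\int e^{\phi}d\mu\Big],
\]
where $\phi$ ranges over bounded Borel functions. Insert this in the definition of $\Delta_m(p)$, and take the supremum over $F$ first. The Gibbs variational principle gives
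\[
\Delta_m(p)=\sup_{\phi_1,\ldots,\phi_m}\Big[p\log\int\prod_{j=1}^me^{\phi_j(x_j)/p}\,d\bar\sigma_n-\sum_{j=1}^m\log\int e^{\phi_j}d\mu\Big]=p\log K_m(p).
\]
For the last equality, approximate each $f_j$ in \eqref{main inequality} by $\min\{f_j,l\}+1/l$ with $l\to\infty$. Part \ref{entropy limit} now follows from Theorem \ref{main}.

For \ref{entropy small}, abbreviate $H\defeq H(F|\bar\sigma_n)$ and $S\defeq\sum_jH(F_j|\mu)$. For every finite $b>b^*$, part \ref{entropy limit} gives
\[
S-H\leq\frac{bH}m+\log\Lambda(b)+o(1).
\]
If $H=o(m)$, let $m\to\infty$ and then $b\to\infty$ to obtain $\limsup(S-H)\leq0$.

Conversely, fix a finite $b>b^*$. By \ref{entropy limit}, there is a sequence of measures with
\[
S-\Big(1+\frac bm\Big)H\longrightarrow\log\Lambda(b)>0.
\]
Along this sequence, $\liminf(S-H)>0$. We also have $S-p_m^*H\leq\log\Lambda(b^*)+o(1)$, and subtraction gives
\[
\limsup_{m\to\infty}\frac Hm\leq\frac{\log\Lambda(b^*)}{b-b^*}.
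\]
The right side is less than $\eta$ once $b$ is large enough.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alam} I. Alam, \emph{Limiting probability measures}, arXiv:1901.10507.

\bibitem{BS} J.-G. Bak and Y.-S. Shim, \emph{Endpoint inequalities for spherical multilinear convolutions}, J. Funct. Anal. \textbf{157} (1998), 534--553.

\bibitem{Ball} K. Ball, \emph{Cube slicing in $\R^n$}, Proc. Amer. Math. Soc. \textbf{97} (1986), 465--473.

\bibitem{Beckner} W. Beckner, \emph{Inequalities in Fourier analysis}, Ann. of Math. (2) \textbf{102} (1975), 159--182.

\bibitem{BecknerPitt} W. Beckner, \emph{Pitt's inequality and the uncertainty principle}, Proc. Amer. Math. Soc. \textbf{123} (1995), 1897--1905.

\bibitem{BC} S. G. Bobkov and G. P. Chistyakov, \emph{Bounds on the maximum of the density for sums of independent random variables}, J. Math. Sci. \textbf{199} (2014), 100--106.

\bibitem{CCLLV} E. A. Carlen, M. C. Carvalho, J. Le Roux, M. Loss, and C. Villani, \emph{Entropy and chaos in the Kac model}, Kinet. Relat. Models \textbf{3} (2010), 85--122. Theorem numbers refer to arXiv:0808.3192.

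\bibitem{CC} E. A. Carlen and D. Cordero-Erausquin, \emph{Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities}, Geom. Funct. Anal. \textbf{19} (2009), 373--405.

\bibitem{CLL} E. A. Carlen, E. H. Lieb, and M. Loss, \emph{A sharp analog of Young's inequality on $S^N$ and related entropy inequalities}, J. Geom. Anal. \textbf{14} (2004), 487--520. Theorem numbers refer to arXiv:math/0408030.

\bibitem{DF} P. Diaconis and D. Freedman, \emph{A dozen de Finetti-style results in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987), 397--423.

\bibitem{Einav} A. Einav, \emph{On the subadditivity of the entropy on the sphere}, arXiv:1404.1434.

\bibitem{JT} M. Jodeit, Jr. and A. Torchinsky, \emph{Inequalities for Fourier transforms}, Studia Math. \textbf{37} (1971), 245--276.

\bibitem{Oberlin} D. M. Oberlin, \emph{Multilinear convolutions defined by measures on spheres}, Trans. Amer. Math. Soc. \textbf{310} (1988), 821--835.

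\bibitem{Petrov} V. V. Petrov, \emph{Sums of independent random variables}, Springer-Verlag, 1975.

\bibitem{Pitt} H. R. Pitt, \emph{Theorems on Fourier series and power series}, Duke Math. J. \textbf{3} (1937), 747--755.
\end{thebibliography}

\end{document}
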